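# A Complete and Finitely Axiomatized Feature Theory That Defines FT

Claude

*Autonomous unpublished manuscript*

**Abstract**

The feature theory $FT$ of Backofen and Smolka is complete, but its third axiom scheme remains infinite even if only finitely many symbols are used. We show that one auxiliary sort makes the scheme unnecessary. For every finite set $\Sigma$ of sorts and features containing at least two features, there is a single sentence over $\Sigma$ and one further sort that is consistent, is complete for this signature, and has the same $\Sigma$-consequences as $FT$.

All of $FT$ is definable on the entire universe of every model of this sentence, and so is an injective pairing function. This answers Visser's question whether a consistent, finitely axiomatized theory with a pairing function can be decidable.

Both the auxiliary sort and the two features are needed. We also show that every set of instances of the three schemes of $FT$ is either equivalent to $FT$ or undecidable.

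## 1 Introduction

Feature descriptions are first-order formulae about records. They are built from binary predicates (features) and unary predicates (sorts), and they are used in unification grammars and constraint logic programming [13]. Backofen and Smolka [1] axiomatized the theory $FT$ of feature trees by three schemes and proved it complete. For finitely many symbols, the first two schemes have finitely many instances. The third has an instance for every finite system of record equations, cyclic systems included. We ask whether this recursive axiomatization can be made finite without giving up completeness.

Two general methods produce finite axiomatizations. Kleene [7] and Craig and Vaught [3] add predicates to a recursively enumerable theory of finite signature without finite models, and obtain a finite conservative extension. The extension formalizes syntax and truth (see [10, Section 3]) and is neither decidable nor complete. The finite axiomatization of term algebras in [8] likewise aims at conservativity only. Hanf [4] and Peretyat'kin [11] let a single sentence describe a computation that enforces the given axioms. Their method can preserve completeness, but it changes the universe: the given theory reappears under an interpretation, next to other elements that carry the computation.

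We want completeness and the same universe together. The third scheme must then hold for all parameters, including the elements that carry the computation. In particular, all elements can be paired, and this is already an obstacle. Jeřábek [6, Section 2] records Visser's problem whether there is any consistent, finitely axiomatized, decidable theory with a pairing function. We know of no earlier solution in the literature.

### 1.1 Finite Axiomatizations

For a finite set $\Sigma$ of sorts and features, let $FT_\Sigma$ be the set of $\Sigma$-sentences that follow from $FT$. We will prove the following.

1. If $\Sigma$ contains two features and $H$ is a sort outside $\Sigma$, then some consistent and complete sentence over $\Sigma\cup\{H\}$ has exactly $FT_\Sigma$ as its $\Sigma$-consequences. Its models define a model of $FT$ and an injective pairing function on their whole universe (Theorem 8.2).
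2. If $\Sigma$ contains two features, then every single sentence of $FT_\Sigma$ has an undecidable set of $\Sigma$-consequences (Theorem 9.2). Thus $H$ cannot be omitted.
3. If $\Sigma$ contains at most one feature, then no number of auxiliary sorts suffices (Proposition 9.3).
4. Every set of instances of the three schemes is equivalent to $FT$ or undecidable (Theorem 9.4).

Undecidability of the first two schemes alone is noted in [1], and Vorobyov [14] showed that all subtheories of $FT$ are non-elementary. The fourth result settles decidability for every selection of instances.

The sentence in the first result comes from the recursion theorem. It can be computed, but we do not write it out and make no claim about its practical use.

### 1.2 Tracks

We arrange the universe in grids, some of which have a floor. One axiom says that a token holding any given element can be launched from a floor. The token rises for a number of steps encoded in that element. It then falls and executes one step of a program with each move. It may die at any time, and it must die if the program rejects. It is not allowed to reach the floor dead. Hence the program has arbitrarily long runs on every input, and in this way it can enforce infinitely many axioms.

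The program will enforce a complete description of the whole structure, tracks included. Such a description is possible for two reasons. First, a piece of track far above the floor imposes no condition on the rest of the computation, since the same piece occurs in a grid without a floor, where the token dies afterwards. Second, the token moves in long strides. Checking the steps near a finite set of elements then involves only half as many further elements, so repeated checking terminates.

Running a computation on a grid described by a single sentence is an idea of Hanf [4]. Extension axioms and back-and-forth arguments are standard [5].

### 1.3 Organization of the Paper

Section 2 fixes terminology. Section 3 gives the finite axioms in an auxiliary signature, and Section 4 reduces their completeness to five requirements. Sections 5, 6 and 7 establish these requirements. Section 8 translates the axioms into a feature description. Section 9 proves the lower bounds.

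## 2 Preliminaries

We assume **sorts** $A_0,A_1,\dots$ and **features** $f_0,f_1,\dots$. We write $Ax$ and $xfy$ for atomic formulae, and $xf{\uparrow}$ for $\neg\exists y\,xfy$. A **solved clause** is a finite conjunction $\delta$ of such constraints with at most one sort constraint for every $x$, and at most one constraint $xfy$ or $xf{\uparrow}$ for every $x$ and $f$. A variable occurring as the $x$ of a constraint is **constrained**. The other variables of $\delta$ are its **parameters**. The theory $FT$ consists of the instances of

- (Ax1) $\forall xyz\,(xfy\wedge xfz\to y=z)$,
- (Ax2) $\forall x\,\neg(Ax\wedge Bx)$, for distinct sorts $A,B$,
- (Ax3) $\forall Y\exists X\,\delta$, for solved clauses $\delta$ with parameters $Y$ and constrained variables $X$.

From [1, Theorem 6.1 and Corollary 8.9] we use only that $FT$ is consistent and complete. Completeness and decidability of a theory always refer to its consequences in its own signature. A complete, finitely axiomatized theory is decidable.

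Most of our work is done in a finite signature $L$, which has

- unary function symbols $\ell,r,p$, called **pointers**,
- unary function symbols $\mathsf E,\mathsf W,\mathsf N,\mathsf S$, called **moves**,
- a binary function symbol $\pi$,
- unary predicates $\mathit{up},\mathit{down},\mathit{dead}$, called **colours**.

We abbreviate $\ell r^j a$ by $a[j]$. An element $a$ is **balanced** if $\ell a=ra$.

In a **partial structure** the functions may be partial, and an atom with an undefined term is false. Every subset **induces** a partial structure, in which values outside the subset are undefined. An **embedding** is an injection that preserves the colours, their negations, and all defined function values. It preserves the truth value of a quantifier-free formula wherever all terms of the formula are defined.

A partial structure is **rich** if it has at least two elements, $\ell$ and $r$ are total, and for all $a,b$ there is a $c$ with $\ell c=a$ and $rc=b$. In a rich structure every finite sequence has the form $a[0],\dots,a[m]$.

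The **flat atoms** are $x=y$, $Fx=y$, $\pi(x,y)=z$ and $Cx$, where $F$ is a pointer or move and $C$ is a colour. A **flat sentence** has the form $\forall Y\exists X\chi$, where $\chi$ is a Boolean combination of flat atoms. A **plain formula** is obtained from such a $\chi$ by substituting terms built with $\ell$ and $r$ for variables. Flat atoms keep their truth values in induced parts. So do plain formulae, provided $\ell$ and $r$ are total on the part.

## 3 The Axioms

A **machine** $\mu$ is a pair of plain formulae $\mathit{Init}(a,u)$ and $\mathit{Step}(u,u')$. A **run of length $t$ from $a$** is a sequence $u_0,\dots,u_t$ with $\mathit{Init}(a,u_0)$ and $\mathit{Step}(u_j,u_{j+1})$ for all $j<t$.

Given a machine, let $\mathit{Next}(x,x')$ be the formula

$$
\begin{aligned}
&\mathit{dead}\,x'\\
\vee\;&(\mathit{up}\,x\wedge \mathit{up}\,x'\wedge \ell px\ne rpx\wedge px'=rpx)\\
\vee\;&(\mathit{up}\,x\wedge \mathit{down}\,x'\wedge \ell px=rpx\wedge \mathit{Init}(rpx,px'))\\
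\vee\;&(\mathit{down}\,x\wedge \mathit{down}\,x'\wedge \mathit{Step}(px,px')).
\end{aligned}
$$

It depends on $x$ and $x'$ only through their colours and through $px$ and $px'$. Let $c$ be the number of its terms and subterms other than $x$ and $x'$. The **stride** is $k:=8c$.

The sentence $\Psi(\mu)$ is the conjunction of the universal closures of the following formulae.

- (F1) $\ell\pi(x,y)=x$ and $r\pi(x,y)=y$.
- (F2) $\mathsf{EW}x=\mathsf{WE}x=\mathsf{SN}x=x$, $\;(\mathsf{NS}x=x\vee\mathsf Sx=x)$, $\;\mathsf{EN}x=\mathsf{NE}x$, $\;\mathsf{ES}x=\mathsf{SE}x$, and $\mathsf Ex\ne x$.
- (F3) $x$ has at most one colour, and $\mathsf Sx=x\to\neg\mathit{dead}\,x$.
- (F4) $\mathit{up}\,x\to\mathit{Next}(x,\mathsf E^k\mathsf N^kx)$, and $(\mathit{down}\,\mathsf N^kx\vee\mathit{dead}\,\mathsf N^kx)\to\mathit{Next}(\mathsf N^kx,\mathsf E^kx)$.
- (F5) $\exists x\,(\mathsf Sx=x\wedge\mathit{up}\,x\wedge px=y)$.

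We also need two schemes that are not part of $\Psi(\mu)$. In both, $i\in\mathbb Z$, $j\ge0$ and $(i,j)\ne(0,0)$, and $\mathsf E^{-1}$ stands for $\mathsf W$.

- (S1) $\mathsf E^i\mathsf N^jx\ne x$.
- (S2) If $|i|<k$, then $x$ and $\mathsf E^i\mathsf N^jx$ are not both coloured.

By naming subterms, we write their instances as universal flat sentences. The universal theory $\mathit{Base}(\mu)$ consists of (F1)–(F4), (S1) and (S2).

A **plane** is a copy of $\mathbb Z\times\mathbb Z$ or $\mathbb Z\times\mathbb N$. Its elements are **cells**, and their coordinates are the **column** and the **height**. The moves $\mathsf E$ and $\mathsf W$ increase and decrease the column by one, and $\mathsf N$ and $\mathsf S$ do the same for the height. In $\mathbb Z\times\mathbb N$ the cells of height $0$ form the **floor**, and $\mathsf S$ fixes them.

**Proposition 3.1** *A structure satisfies (F2) and (S1) if and only if its moves make it a disjoint union of planes.*

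**Proof.** Planes satisfy the axioms. Conversely, $\mathsf E$ is a bijection with inverse $\mathsf W$ that commutes with $\mathsf N$ and $\mathsf S$. Moreover, $\mathsf Nx=y$ implies $x=\mathsf Sy$, and $\mathsf Sx=y$ implies $x\in\{y,\mathsf Ny\}$. Hence every connected component is generated by any of its elements.

If a component contains a fixed point $x$ of $\mathsf S$, then $(i,j)\mapsto\mathsf E^i\mathsf N^jx$ maps $\mathbb Z\times\mathbb N$ onto it and respects the moves. Otherwise $\mathsf S$ is inverse to $\mathsf N$ on the component, and the same holds for $\mathbb Z\times\mathbb Z$. In both cases the map is injective by (S1). □

The **successor** of a cell $(i,j)$ coloured $\mathit{up}$ is $(i+k,j+k)$. The successor of a cell $(i,j)$ coloured $\mathit{down}$ or $\mathit{dead}$ is $(i+k,j-k)$, if that cell exists. Axiom (F4) says that $\mathit{Next}(z,z')$ holds whenever $z'$ is the successor of $z$. Scheme (S2) says that distinct coloured cells of a plane are at least $k$ columns apart.

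## 4 Outline of the Completeness Proof

A machine **checks** a set $\Theta$ of flat sentences if, in every rich partial structure, $\Theta$ holds exactly when there are runs of every length from every element.

In Section 6 we will define a set $\mathit{Ext}(\mu)$ of flat sentences that is recursively enumerable uniformly in $\mu$. Let $\Theta(\mu)$ consist of $\mathit{Ext}(\mu)$, (S1) and (S2), and put $T(\mu):=\mathit{Base}(\mu)\cup\mathit{Ext}(\mu)$.

**Lemma 4.1** *Suppose the following requirements are met.*

1. *From a program for a partial computable function from numbers to flat sentences, one can compute a machine that checks its range.*
2. *In every model of $\Psi(\mu)$ there are runs of every length from every element.*
3. *$\mathit{Ext}(\mu)$ entails (F5).*
4. *If $\mu$ checks $\Theta(\mu)$, then $T(\mu)$ has a model.*
5. *Any two models of $T(\mu)$ are elementarily equivalent.*

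*Then there is a machine $\mu$ such that $\Psi(\mu)$ is equivalent to $T(\mu)$, consistent and complete.*

**Proof.** Identify flat sentences with numbers. For a program $e$, let $\mu_e$ be the machine given by (1). From $e$ we can compute a program $\sigma(e)$ whose range is $\Theta(\mu_e)$. By the recursion theorem [12], some $e$ computes the same function as $\sigma(e)$. Then $\mu:=\mu_e$ checks $\Theta(\mu)$.

A model of $\Psi(\mu)$ is rich by (F1) and (F2). By (2) it satisfies $\Theta(\mu)$, and hence $T(\mu)$. Conversely, $T(\mu)$ entails $\Psi(\mu)$ by (3). Consistency and completeness follow from (4) and (5). □

## 5 Runs

This section establishes requirements (1) and (2).

**Lemma 5.1** *From a program for a partial computable function $i\mapsto\theta_i$ into the flat sentences, one can compute a machine that checks its range.*

**Proof.** We first write a nondeterministic program with finitely many registers, which hold elements of a rich partial structure. One register $o$ is never changed. The instructions are:

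- the assignments $v:=v'$, $v:=\ell v'$ and $v:=rv'$;
- replacement of $v$ by some $b\ne o$ with $rb=v$;
- a jump conditional on a flat atom in the registers;
- *accept*, which repeats forever, and *reject*, which has no next configuration.

The second instruction can always be executed, since by richness at least two elements $b$ satisfy $rb=v$.

Call the least $j$ with $r^jb=o$, if there is one, the value of $b$. The second instruction increments a value, $r$ decrements a positive value, and $v=o$ tests for zero. Registers can therefore serve as counters, and counters suffice for every partial computable function [9].

On input $a$, the program starts with $a[0]$ in $o$ and in all work registers, $a[1]$ in an index register, $a[2]$ in a register $y$, and an arbitrary element in a register $x$. It has four phases.

1. Determine the value $i$ of the index register by applying $r$ repeatedly.
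2. Compute $\theta_i=\forall y_0\dots y_m\exists x_0\dots x_n\,\chi$ with counters.
3. For each atom of $\chi$, load its arguments into registers and test it. Here $y_j$ and $x_j$ are read as $y[j]$ and $x[j]$.
4. Accept if the outcomes make $\chi$ true, and reject otherwise.

Suppose there are $d$ registers, with $o$ first. An element $u$ codes a configuration if $u[0],\dots,u[d-1]$ are the register contents and, among the line numbers $q$, the current one is the only one with $u[d+q]=u[0]$. By richness every configuration has a code. Let $\mathit{Init}(a,u)$ say that $u$ codes an initial configuration for $a$. Let $\mathit{Step}(u,u')$ say that $u$ and $u'$ code consecutive configurations. Both formulae are plain.

Assume that all defined $\theta_i$ hold, and let $a$ be given. If phase 1 or 2 diverges, there is an infinite run. Otherwise we start with a list of witnesses in $x$. The program accepts, and again there is an infinite run.

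Conversely, assume that there are runs of every length from every element. Let $\theta_i$ be defined, and fix values for its universal variables. Choose $a$ so that $a[1]$ has value $i$ relative to $a[0]$, and $a[2]$ lists the fixed values. The flow of control depends only on $i$ and on the finitely many outcomes in phase 3. Hence for some $t$, every computation from $a$ reaches *accept* or *reject* within $t$ steps. A run of length $t+1$ must accept, and its register $x$ provides the witnesses. □

**Lemma 5.2** *In every model of $\Psi(\mu)$ there are runs of every length from every element.*

**Proof.** Let $a$ and $t$ be given. By richness, choose $u_t$ with $\ell u_t=ru_t=a$. For $j=t-1,\dots,0$ choose an unbalanced $u_j$ with $ru_j=u_{j+1}$. By (F5) there is an $x$ with $\mathsf Sx=x$, $\mathit{up}\,x$ and $px=u_0$. Put $x_{i,j}:=\mathsf E^{ki}\mathsf N^{kj}x$ for $i,j\ge0$.

Every $x_{i,0}$ is fixed by $\mathsf S$, and so it is not dead. If $x_{i,j+1}$ is dead, then so is $x_{i+1,j}$, by (F3) and (F4). By induction on $j$, no $x_{i,j}$ is dead.

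Now (F4) shows that $x_{j,j}$ is coloured $\mathit{up}$ and $px_{j,j}=u_j$ for all $j\le t$. It follows that $x_{t+1,t+1}$ is coloured $\mathit{down}$ and that $\mathit{Init}(a,px_{t+1,t+1})$ holds. Consequently the elements $x_{t+1+j,\,t+1-j}$ with $j\le t$ are coloured $\mathit{down}$, and their $p$-values form a run of length $t$ from $a$. □

## 6 Patterns and Models

We now define $\mathit{Ext}(\mu)$ and establish requirements (3) and (4).

A **pattern** is a finite partial structure $P$ with universe $X\uplus Y$, where $X$ is a set of cells from finitely many disjoint planes. Each of these planes has a designated column, its **frontier**, and no cell of $X$ lies beyond it (that is, in a larger column). The following conditions must hold.

- (P1) A defined function value lies in $Y$ if all its arguments do. The moves on $X$ are those induced from the planes. If $\pi(u,v)=z$, then $\ell z=u$ and $rz=v$.
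- (P2) The cells of $X$ satisfy (F3), and distinct coloured cells of one plane are at least $k$ columns apart.
- (P3) If a coloured cell $z\in X$ has a successor $z'$ that is not beyond the frontier, then $z'\in X$, all terms of $\mathit{Next}(z,z')$ are defined in $P$, and $\mathit{Next}(z,z')$ holds in $P$.
- (P4) If a coloured cell of $X$ lies in a plane with a floor and has a successor beyond the frontier, then its colour is $\mathit{up}$.

The **extension axiom** of $P$ says that every embedding of the part induced on $Y$ extends to an embedding of $P$. This is a flat sentence. We let $\mathit{Ext}(\mu)$ be the set of all extension axioms. Conditions (P1)–(P4) are decidable given $\mu$, so this set is uniformly recursively enumerable.

A **pointer system** is a finite set of equations $\ell x=t$ and $rx=t$, where $x$ is an unknown, $t$ is an unknown or a given element, and no left-hand side occurs twice.

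**Proposition 6.1** *In every partial structure satisfying $\mathit{Ext}(\mu)$, axiom (F5) holds and every pointer system has a solution.*

**Proof.** In both cases let $Y$ consist of the given elements, with their colours and with no function values. For (F5), let $X$ be one floor cell on the frontier, coloured $\mathit{up}$ and with the required $p$-value. For a pointer system, let $X$ contain one uncoloured cell for each unknown, with the prescribed pointers. □

**Lemma 6.2** *If $\mu$ checks $\Theta(\mu)$, then $T(\mu)$ has a model.*

**Proof.** Let $\mathcal M$ be a model of $\mathit{Base}(\mu)$. In three parts we extend it to a model $\mathcal M'$ of $\mathit{Base}(\mu)$ in which all extension axioms are satisfied for parameters from $\mathcal M$.

*Part I: attaching patterns.* Some new cells will be declared open, and all other cells are settled. Throughout this part the moves are total, and the pointers are defined exactly on the settled cells and have settled values.

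Suppose the part $Y$ of a pattern $P$ is embedded in the settled cells, and identify $Y$ with its image. Add the planes of $P$ as new planes, and take over the colours and function values of $P$. If $P$ leaves a pointer undefined on some $x\in X$, let its value be $x$.

By (P2), each new plane has at most one coloured cell $z_0\in X$ with a successor beyond the frontier, and no coloured cell lies to its right. If there is such a cell, we continue its track as follows.

- If the plane has no floor, colour the successor of $z_0$ and all further successors $\mathit{dead}$.
- If the plane has a floor, then $z_0$ is coloured $\mathit{up}$ by (P4). Let $u:=pz_0$, and let $m\le\infty$ be least such that $r^mu$ is balanced. For every finite $j$ with $1\le j\le m$, colour $z_j:=z_0+(jk,jk)$ $\mathit{up}$ and put $pz_j:=r^ju$. If $m$ is finite, colour the successor of $z_m$ and all further successors $\mathit{down}$. Because of the floor, these form a finite chain $d_0,\dots,d_t$. We declare them open and call $rpz_m$ the input of the chain.

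No other cell is coloured. Pointers still undefined on settled cells map their argument to itself.

This operation preserves (F2), (F3), (S1) and (S2), and it preserves (F1) wherever $\pi$ is defined. It embeds $P$ in the settled cells and does not change the partial structure induced on the old elements.

Perform the operation for all patterns and all embeddings, and repeat $\omega$ times. Let $\mathcal S$ be the partial structure induced on the settled cells of the union. It satisfies $\mathit{Ext}(\mu)$ by construction. It satisfies (S1) and (S2) because these are universal flat sentences. It is rich by Proposition 6.1 and because it contains $\mathcal M$. Since $\mu$ checks $\Theta(\mu)$, there are runs in $\mathcal S$ of every length from every element.

*Part II: filling the open cells.* For each open chain $d_0,\dots,d_t$, choose a run $u_0,\dots,u_t$ in $\mathcal S$ from its input. Put $pd_j:=u_j$ and $\ell d_j:=rd_j:=d_j$.

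*Part III: completing $\pi$.* For each pair $u,v$ on which $\pi$ is undefined, add an uncoloured plane, choose a cell $z$ in it, and put $\pi(u,v):=z$, $\ell z:=u$ and $rz:=v$. The remaining new pointers map their argument to itself. Repeat $\omega$ times, and let $\mathcal M'$ be the result.

Parts II and III leave $\mathcal S$ an induced part. Of the axioms of $\mathit{Base}(\mu)$, only (F4) remains to be verified. It holds for the cells of $\mathcal M$, which is a substructure. It holds for steps inside an attached pattern by (P3). Steps into a dead cell, and from $z_j$ to $z_{j+1}$ with $j<m$, satisfy it by construction. Steps into formerly open cells satisfy it because $\mathit{Init}$ and $\mathit{Step}$ are plain, so that runs in $\mathcal S$ are runs in $\mathcal M'$.

To finish, apply Part III to one uncoloured plane with identity pointers. This gives a model $\mathcal M_0$ of $\mathit{Base}(\mu)$. Put $\mathcal M_{n+1}:=\mathcal M_n'$. The union of this chain is a model of $T(\mu)$. □

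## 7 Quantifier Elimination

It remains to establish requirement (5). The following lemma shows that there are enough patterns, and it explains the choice of the stride.

**Lemma 7.1** *Let $\mathcal M$ be a model of $\mathit{Base}(\mu)$, let $\mathcal A$ be a possibly empty substructure, and let $G_0$ be a finite subset of $\mathcal M$. Then there are a finite set $G\supseteq G_0$ and a pattern $P$ such that*

1. *the part $Y$ of $P$ is the partial structure induced by $\mathcal M$ on $G\cap\mathcal A$;*
2. *the partial structure induced by $\mathcal M$ on $G$ has an embedding into $P$ that is the identity on $Y$.*

**Proof.** *Part I: the choice of $G$.* For a finite set $G$, call the connected components of $G\setminus\mathcal A$ under the moves its pieces. A piece $C$ lies in a single plane $\Pi$ of $\mathcal M$. Its columns differ by less than $|C|$, and so do its heights.

Let $a$ and $b$ be the least and greatest column of $C$. A step of $C$ is a pair $(z,z')$ of cells of $\Pi$ such that $z$ is coloured, $z'$ is its successor, and both columns lie in $[a,\,b+3|C|]$. The half-open column intervals spanned by the steps have length $k$, and they are disjoint by (S2). Hence $C$ has at most $4|C|/k$ steps.

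Let $\Gamma(G)$ consist of $G_0$ and the values of the $c$ terms of $\mathit{Next}$ at all steps of all pieces of $G$. Then

$$|\Gamma(G)|\;\le\;|G_0|+\frac{4c}{k}\,|G|\;=\;|G_0|+\frac{|G|}{2}.$$

If $G\subseteq G'$, every piece of $G$ lies in a piece of $G'$ that has at least the same steps. Thus $\Gamma$ is monotone. The sets $G_0\subseteq\Gamma(G_0)\subseteq\Gamma^2(G_0)\subseteq\cdots$ have at most $2|G_0|$ elements, so they reach a fixed point. We take this fixed point as $G$.

*Part II: the planes of $P$.* Let $C,\Pi,a,b$ be as above. Call $C$ low if $\Pi$ has a floor and some cell of $C$ has height less than $|C|$. Give $C$ a new plane $\Pi_C$ of its own, which has a floor exactly if $C$ is low. Identify the cells of $C$ with the cells of $\Pi_C$ that have the same coordinates. This preserves the moves within $C$, since a piece containing a floor cell is low.

Let $Z_C$ consist of the coloured cells of $C$ and their iterated successors in $\Pi$, as far as column $b$. By (S2), at most one cell of $Z_C$ has a successor beyond $b$. We distinguish two cases.

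1. *$C$ is not low.* The frontier is $b$. Suppose $\Pi$ has a floor. A diagonal path that starts in $C$ and does not pass column $b$ loses at most $b-a<|C|$ in height, so it stays above the floor. Hence, up to the frontier, successors of cells of $Z_C$ have the same coordinates in $\Pi$ and in $\Pi_C$. If $\Pi$ has no floor, this is immediate.

2. *$C$ is low.* If a cell of $Z_C$ coloured $\mathit{down}$ or $\mathit{dead}$ has a successor beyond $b$, add all its iterated successors to $Z_C$, and let the frontier be the column of the last one. Otherwise the frontier is $b$. Heights in $C$ are below $2|C|$, so heights in $Z_C$ are below $3|C|$. By (F3) and (F4), none of the added cells is coloured $\mathit{up}$. They are therefore finitely many, and their columns are at most $b+3|C|$.

In both cases, regard $Z_C$ as placed in $\Pi_C$. If a cell of $Z_C$ has a successor that is not beyond the frontier, then this successor belongs to $Z_C$, and the two corresponding cells of $\Pi$ form a step of $C$.

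*Part III: the structure $P$.* Let $Y:=G\cap\mathcal A$, with the induced structure. Let $X$ contain, for every piece $C$, the cells of $C$ and copies in $\Pi_C$ of the cells of $Z_C\setminus C$. A copy is a new element, even if its original belongs to another piece.

Colours are as in $\mathcal M$, and the moves on $X$ come from the new planes. On $G$, the pointers and $\pi$ are induced from $\mathcal M$. A copy receives the $p$-value of its original if that value is in $G$. Nothing else is defined.

The substructure $\mathcal A$ is a union of planes. A move between elements of $G$ therefore stays within $Y$ or within one piece, and so $G$ embeds in $P$.

Condition (P1) holds because $\mathcal A$ is a substructure and $\mathcal M$ satisfies (F1). Condition (P2) is inherited from $\mathcal M$, and (P4) was arranged in case 2. Finally, a pair $(z,z')$ as in (P3) corresponds to a step of a piece. Since $\Gamma(G)=G$, all $c$ terms of $\mathit{Next}$ at this step have their values in $G$. By induction on terms they have the same values in $P$. The colours agree as well, so $\mathit{Next}(z,z')$ holds in $P$. □

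**Lemma 7.2** *$T(\mu)$ admits quantifier elimination, and any two of its models are elementarily equivalent.*

**Proof.** Let $\mathcal M$ and $\mathcal N$ be $\omega$-saturated models. It suffices to show that the isomorphisms between their finitely generated substructures form a back-and-forth system [5]. The empty map is among them, since $L$ has no constants.

Let $\mathcal A\subseteq\mathcal M$ be generated by a finite tuple $\bar a$, let $h$ embed $\mathcal A$ in $\mathcal N$, and let $b\in\mathcal M$. Suppose $\chi(\bar a,b)$ is quantifier-free and true in $\mathcal M$. Apply Lemma 7.1 to the set $G_0$ consisting of $\bar a$, $b$ and the values of all subterms of $\chi$. By the extension axiom of the resulting pattern $P$, the restriction of $h$ to $Y$ extends to an embedding of $P$ in $\mathcal N$. Hence $\mathcal N\models\exists x\,\chi(h\bar a,x)$.

By saturation, one element of $\mathcal N$ satisfies all these formulae $\chi(h\bar a,x)$. Thus $h$ extends to the substructure generated by $\bar a$ and $b$. The other direction is symmetric. □

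**Theorem 7.3** *There is a machine $\mu$ such that the sentence $\Psi:=\Psi(\mu)$ is consistent, complete and equivalent to $T(\mu)$.*

**Proof.** The requirements of Lemma 4.1 hold by Lemmas 5.1 and 5.2, Proposition 6.1, and Lemmas 6.2 and 7.2. □

**Corollary 7.4** *There is a consistent, finitely axiomatized, complete and decidable theory with an injective pairing function.*

**Proof.** Take $\Psi$. The function $\pi$ is injective by (F1). □

## 8 Feature Descriptions

We first define $FT$ within $\Psi$. We then encode all of $L$ in a single sort.

**Proposition 8.1** *The quantifier-free definitions*

$$
\begin{aligned}
xf_iy\;&:\Longleftrightarrow\;\ell(x[i+1])=y\,\wedge\,r(x[i+1])=y,\\
A_ix\;&:\Longleftrightarrow\;i\text{ is the least }j\text{ such that }r^j(x[0])\text{ is balanced}
\end{aligned}
$$

*turn every model of $\Psi$ into a model of $FT$ with the same universe.*

**Proof.** (Ax1) and (Ax2) are immediate. For (Ax3), let $\delta$ be a solved clause whose features are among $f_0,\dots,f_m$, and fix values for its parameters. We translate $\delta$ into a pointer system.

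For each constrained variable $x$, take unknowns $x=x^0,x^1,\dots,x^{m+1}$ with equations $rx^j=x^{j+1}$ for $j\le m$. Then $x[j]=\ell x^j$. Add the following equations.

- For $xf_iy$, take a new unknown $b$ and add $\ell x^{i+1}=b$, $\ell b=y$ and $rb=y$.
- For $xf_i{\uparrow}$, equate $\ell x^{i+1}$ with an unbalanced element.
- For $A_ix$, equate $\ell x^0$ with an element $u$ such that $r^iu$ is the first balanced element among $u,ru,r^2u,\dots$. Such a $u$ exists by richness.

Since $\delta$ is solved, no left-hand side occurs twice. By Proposition 6.1 the system has a solution, and this solution satisfies $\delta$. □

**Theorem 8.2** *Let $\Sigma$ be a finite set of sorts and features containing at least two features, and let $H\notin\Sigma$ be a sort. There is a sentence $\Phi$ over $\Sigma\cup\{H\}$ such that:*

1. *$\Phi$ is consistent, complete and decidable;*
2. *$\Phi$ entails (Ax1) and (Ax2) for $\Sigma\cup\{H\}$, and its $\Sigma$-consequences are exactly $FT_\Sigma$;*
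3. *fixed formulae without parameters define, on the whole universe of every model of $\Phi$, an injective pairing function and a model of $FT$ that agrees with the given model on $\Sigma$.*

**Proof.** Let $f,g\in\Sigma$ be distinct features. List the colours and the graphs of the functions of $L$ as $R_1,\dots,R_{11}$, and make them all ternary by adding dummy arguments.

Reading paths of features from left to right, let $\mathit{code}_j(z,u,v,w)$ be the $\Sigma$-formula saying that

- the paths $f$, $gf$ and $ggf$ lead from $z$ to $u$, $v$ and $w$, respectively;
- the path $g^{j+1}$ is defined on $z$, and $g^{j+2}$ is not.

In a model of $FT$, an element codes at most one tuple $(j,u,v,w)$, by (Ax1). By (Ax3), every tuple has a code whose sort lies outside $\Sigma$. By (Ax2), this code has no sort in $\Sigma$.

For a model $\mathcal M$ of $\Psi$, let $\mathcal M^*$ be the $\Sigma\cup\{H\}$-structure in which $\Sigma$ is interpreted as in Proposition 8.1, and

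$$Hz\;:\Longleftrightarrow\;\bigwedge_{\text{sorts }A\in\Sigma}\neg Az\;\wedge\;\bigvee_j\exists uvw\,\bigl(\mathit{code}_j(z,u,v,w)\wedge R_j(u,v,w)\bigr).$$

Then $\mathcal M$ is recovered from $\mathcal M^*$ by

$$R_j(u,v,w)\iff\exists z\,\bigl(Hz\wedge\mathit{code}_j(z,u,v,w)\bigr).\tag{$*$}$$

Let $\Phi$ say that the relations given by $(*)$ describe an $L$-structure $\mathcal M$ satisfying $\Psi$, and that each symbol of $\Sigma\cup\{H\}$ agrees with its interpretation in $\mathcal M^*$. Both signatures are finite, so this is a first-order sentence. Its models are exactly the structures $\mathcal M^*$ with $\mathcal M\models\Psi$.

Claim (1) now follows from Theorem 7.3, and claim (3) from $(*)$ and Proposition 8.1. In particular $\Phi$ entails $FT_\Sigma$. Since $FT_\Sigma$ is complete and $\Phi$ is consistent, $\Phi$ has no other $\Sigma$-consequences. Finally, $H$ is disjoint from the sorts of $\Sigma$ by definition. □

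## 9 Lower Bounds

We show that Theorem 8.2 needs both the auxiliary sort and the second feature. We then turn to arbitrary sets of instances of the three schemes.

**Lemma 9.1** *Let $T$ be a theory, and let $V(u,Y)$ and $R(u,v,Y)$ be formulae. Suppose that every nonempty countable directed graph is defined by $V$ and $R$ in some model of $T$, for some values of $Y$. Then $T$ is undecidable.*

**Proof.** For a sentence $\chi$ about one binary relation, obtain $\chi'$ by relativizing it to $V$ and replacing the relation by $R$. By the Löwenheim–Skolem theorem, $\chi$ is valid if and only if $T\models\forall Y(\exists u\,V\to\chi')$. Validity of such sentences $\chi$ is undecidable [2]. □

To **close** a structure under a set of instances of (Ax3), add new elements for the constrained variables, for every instance and all values of its parameters. Give them exactly the sorts and feature values that the clause demands. Repeat this $\omega$ times. Existing elements never receive new sorts or feature values, so the result satisfies the instances.

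**Theorem 9.2** *Let $\Sigma$ be finite and contain at least two features. Then every sentence $\phi\in FT_\Sigma$ has an undecidable set of $\Sigma$-consequences. In particular, $FT_\Sigma$ is not finitely axiomatizable.*

**Proof.** By compactness, for some $m\ge3$ the sentence $\phi$ follows from (Ax1), (Ax2) and the instances of (Ax3) with fewer than $m$ constrained variables. Let $f,g\in\Sigma$ be distinct features.

Given a graph, start with its vertices, without sorts or feature values. For every vertex $v$, add an $f$-cycle of length $m$ on which one element has $g$-value $v$. For every edge $(u,v)$, add an $f$-cycle of length $m+1$ on which one element has $g$-value $u$ and the next has $g$-value $v$. Close under the instances above. The result satisfies $\phi$.

A new $f$-cycle lies among the elements added for a single instance and a single choice of parameters, and so it is shorter than $m$. The cycles of lengths $m$ and $m+1$ are therefore exactly the original ones. Hence the graph is defined by $\Sigma$-formulae that depend only on $m$, and Lemma 9.1 applies. The last claim follows because $FT_\Sigma$ is decidable. □

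**Proposition 9.3** *If a finite $\Sigma$ contains at most one feature, then no consistent sentence over $\Sigma$ and additional sorts entails $FT_\Sigma$.*

**Proof.** Suppose that such a sentence has quantifier rank at most $q$, where $q\ge1$. The connected components of a model fall into finitely many classes under equivalence up to rank $q$. Keep $q$ components from each class, or all of them if there are fewer. By a componentwise Ehrenfeucht–Fraïssé game, the result is still a model.

If $\Sigma$ has no feature, this model is finite, whereas $FT$ has only infinite models. If $\Sigma$ has one feature, it is functional, so each component contains at most one cycle. But $FT$ entails that there are cycles of every length, as one sees by applying (Ax3) to cycles whose variables have distinct sorts. Both cases are contradictory. □

**Theorem 9.4** *Every set $T$ of instances of (Ax1), (Ax2) and (Ax3), taken as a theory over all sorts and features, is equivalent to $FT$ or undecidable.*

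**Proof.** Suppose that $T$ is not equivalent to $FT$, and let a nonempty countable graph be given. We distinguish two cases and apply Lemma 9.1 in each.

*1. Some instance $\alpha$ of (Ax1) or (Ax2) does not follow from $T$.* Choose distinct features $g_0,g_1,g_2$ that do not occur in $\alpha$. Start with the vertices. For every vertex $v$, add an element with $g_0$-value $v$. For every edge $(u,v)$, add an element with $g_1$-value $u$ and $g_2$-value $v$.

Make each added element violate $\alpha$, by giving it both sorts of $\alpha$ or two new values for the feature of $\alpha$. Then close under (Ax3). Every instance not equivalent to $\alpha$ holds, so we obtain a model of $T$. The elements violating $\alpha$ form a definable set, and their $g_i$-values define the graph.

*2. $T$ entails (Ax1) and (Ax2).* Choose an instance $\forall Y\exists X\delta$ of (Ax3) that does not follow from $T$, with $|X|$ minimal. Then $X$ is nonempty.

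We claim that the feature constraints of $\delta$ make $X$ strongly connected. Otherwise, the variables of $X$ reachable from some $x\in X$ form a nonempty proper subset $X_1$. Split $\delta$ into the constraints on $X_1$ and those on $X\setminus X_1$. By minimality, $T$ entails the instances for both parts. The first part mentions no variable of $X\setminus X_1$, so we can solve the parts one after the other. This contradicts the choice of $\delta$.

Take a model $\mathcal N$ of $T$ and values $\bar a$ for $Y$ for which $\delta$ has no solution. Fix $n\in\mathcal N$ and distinct features $g_0,g_1,g_2$ not occurring in $\delta$. We extend $\mathcal N$ and give every element a shadow in $\mathcal N$. Elements of $\mathcal N$ are their own shadows.

- Add the vertices as new elements, each with the sorts and feature values of $n$ and with shadow $n$.
- For each vertex and each edge add a marker. This is a new copy of $X$ with exactly the sorts and feature values demanded by $\delta$ for $\bar a$. In addition, all elements of the marker for $v$ have $g_0$-value $v$, and all elements of the marker for $(u,v)$ have $g_1$-value $u$ and $g_2$-value $v$. Their shadow is $n$.
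- For each instance $\forall Y'\exists X'\delta'$ in $T$ and all values $\bar b$ for $Y'$, choose a solution $(n_x)_{x\in X'}$ in $\mathcal N$ for the shadows of $\bar b$. Add a new element for each $x\in X'$, with shadow $n_x$. Give it the feature values demanded by $\delta'$ for $\bar b$, and copy its sorts and all other feature values from $n_x$. Repeat this step $\omega$ times.

The result is a model of $T$. An element outside the markers has the same sorts and the same defined features as its shadow, and the shadow of its $f$-value is the $f$-value of its shadow. A solution of $\delta$ for $\bar a$ that avoids the markers would therefore yield a solution in $\mathcal N$. Hence every solution meets a marker.

The features of $\delta$ lead from a marker only into the same marker or into $\mathcal N$, and they never lead out of $\mathcal N$. By strong connectivity, every solution lies within a single marker. Thus, for a fixed $x\in X$ and with $\bar a$ as the values of $Y$, the formulae

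$$V(u):=\exists X(\delta\wedge xg_0u),\qquad R(u,v):=\exists X(\delta\wedge xg_1u\wedge xg_2v)$$

define the given graph. □

The restriction to sets of instances matters. The sentences true both in $FT$ and in the one-element structure with empty sorts and features form a decidable proper subtheory of $FT$.
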